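# Optimal Transport-based Plots in High Dimension: Limit Law and Sample Size Threshold for Empirical Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potential plots compare two $d$-dimensional samples in one scatter plot, and were designed for large $d$. Their justification, however, keeps $d$ fixed. We determine what they show when $d$ grows with the sample size $n$, for well-conditioned log-concave distributions. If $\log n=O(d)$, every empirical optimal transport (OT) potential equals a deterministic entropy regularised (EOT) potential up to an error of order $\sqrt{d/\log n}$, and this order is sharp. If $\log n=o(d)$, the error of the semi-discrete potential is asymptotically Gumbel. For centred anisotropic data, the potential plot therefore has a phase transition at $\log n\asymp\sqrt d$. Below it the plot is noise, and at it we obtain an explicit Gaussian–Gumbel limit. Above it, while $n$ is subexponential, the plot concentrates on the diagonal if and only if two normalised covariance matrices agree asymptotically. We also describe the OT Q-Q plot.

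*Keywords:* potential plot; Q-Q plot; optimal transport; entropy regularisation; high dimension; Gumbel law

## 1 Introduction

A graphical comparison of two samples can be read only if one knows how the picture looks when their distributions agree, and which differences would change it.

Singha, Kratz and Vadlamani (2024) built two such pictures from the OT quantiles of Chernozhukov et al. (2017). Both samples are matched optimally to one uniform sample from a ball. The Q-Q plot displays the matched observations in $d$ panels, and the potential plot displays the two dual potentials in a single panel. For fixed $d$, they show that these plots approach the diagonal exactly when the distributions coincide. They recommend the potential plot when $d$ is large.

The limit theory of empirical potentials that we know of does not reach that case. The closest work is by González-Sanz, Mordant and Sheng (2026). For the semi-discrete potential, they prove a central limit theorem when $d\le3$, and the rate $n^{-2/d}$ up to logarithms when $d\ge5$, with constants depending on $d$. If $\log n=O(d)$, this rate does not tend to zero.

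We identify the empirical potential in this regime. Let the data have mean $m$ and covariance $\Sigma$, with traceless part $\Sigma^0$. If $n\to\infty$ and $\log n=o(d)$, the semi-discrete potential at a reference point $U$ is
$$\hat\varphi(U)=\text{const}+\langle m,U\rangle+\sqrt{\frac{\log n}{2\operatorname{tr}\Sigma}}\,\langle U,\Sigma^0U\rangle+\sqrt{\frac{\operatorname{tr}\Sigma}{2\log n}}\;\Gamma_n+O_P\Big(\frac{\log n}{\sqrt d}\Big),\tag{1.1}$$
where $\Gamma_n$ is asymptotically standard Gumbel and independent of the preceding terms in $U$.

Our starting point is the classical random coding principle that $n$ random points can carry $\log n$ nats. For its links with transport costs see Saldi, Linder and Yüksel (2015) and Bai, Wu and Özgür (2020), and for its logarithmic correction see Zhang, Yang and Wei (1997). The problem here is to control the dual variables, at a scale much finer than the fluctuations of the information density. The threshold we find is analogous to the one at which Gaussian maxima acquire a normal component (Mittal and Ylvisaker, 1975).

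The paper makes four contributions.

(i) We approximate every empirical OT potential, and every weakly regularised one, with dimension-free constants (Theorem 3.4). The bound is sharp (Proposition 3.5).

(ii) We prove the Gumbel law for the error (Theorem 3.8).

(iii) We find the threshold of the potential plot, its limit law there, and what it detects above the threshold (Theorem 4.2).

(iv) We show that empirical OT quantiles are draws from an EOT kernel, up to a squared error of order $\log\log n$ over all $d$ coordinates together (Theorem 4.3).

*Notation:* We write $L=\log n$, $\bar v$ for the average of $v\in\mathbb R^n$, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{op}$ for the Euclidean, Frobenius and operator norms. The standard Gaussian measure is $\gamma$. The reference measure $\mu$ is uniform on the ball of radius $\sqrt{d+2}$; another radius would only rescale the OT potentials. A standard Gumbel variable has distribution function $\exp(-e^{-r})$.

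*Structure of the paper:* Section 2 defines the potentials. Section 3 gives the size and the law of their error. Section 4 treats the plots, and Section 5 gives examples.

## 2 Background and preliminaries on empirical and entropic potentials

### 2.1 Setting

**Definition 2.1.** For $\kappa\ge1$, let $\mathcal C_d(\kappa)$ be the class of probability densities $e^{-W}$ on $\mathbb R^d$ with $W$ smooth and $\kappa^{-1}I\preceq\nabla^2W\preceq\kappa I$.

Throughout, $\nu\in\mathcal C_d(\kappa)$ has covariance $\Sigma$, and $L\le\Lambda d$ for a fixed $\Lambda$. Constants $c,C$ depend only on $(\kappa,\Lambda)$, and $n\ge n_0(\kappa,\Lambda)$. We take $\nu$ centred, since a translation by $m$ adds $\langle m,\cdot\rangle$ to all potentials.

**Properties 2.2.**

(i) (See Bakry, Gentil and Ledoux, 2014.) Let $P$ have density $e^{-F}$ with $aI\preceq\nabla^2F\preceq bI$. Then $b^{-1}I\preceq\operatorname{Cov}P\preceq a^{-1}I$, and the Poincaré, Talagrand and log-Sobolev inequalities hold:
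$$\operatorname{Var}_Pf\le\frac1a\int\|\nabla f\|^2dP,\qquad\frac a2W_2^2(Q,P)\le KL(Q|P)\le\frac1{2a}\int\Big\|\nabla\log\frac{dQ}{dP}\Big\|^2dQ.$$
Every 1-Lipschitz function is sub-Gaussian with variance proxy $1/a$.

(ii) (Lovász and Vempala, 2007.) A log-concave density on $\mathbb R$ with standard deviation $s$ is at most $1/s$ everywhere, and at least $1/(8s)$ at its mean.

Giving $U\sim\mu$ and $G\sim\gamma$ the same direction yields a coupling with
$$\mathbb P(\|U-G\|>s)\le Ce^{-cs^2}.\tag{2.1}$$
By *concentration* we mean the following consequence of (i) and (2.1). If $\delta\le1/2$ and $\gamma(D)\ge\delta$, the $C\sqrt{\log(1/\delta)}$-neighbourhood of $D$ has mass at least $1-\delta$ under both $\gamma$ and $\mu$. The same holds with $\nu$ in place of both measures.

Put $\mathcal A_k=\{z:\sqrt{d/\kappa}/k\le\|z\|\le k\sqrt{\kappa d}\}$. Each of $\gamma,\mu,\nu$ gives $\mathcal A_2^c$ mass at most $Ce^{-cd}$, which is smaller than any fixed power of $1/L$.

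### 2.2 Empirical potentials

Let $\mathcal X^n=(X_1,\dots,X_n)$ and $U_0,U_1,\dots,U_n$ be independent i.i.d. samples from $\nu$ and $\mu$. Let $\nu_n,\mu_n$ be the empirical measures of $\mathcal X^n$ and of $U_1,\dots,U_n$. The empirical OT quantile sends $U_j$ to $X_{\sigma(j)}$, where $\sigma$ is the almost surely unique permutation maximising $\sum_j\langle U_j,X_{\sigma(j)}\rangle$. For $g\in\mathbb R^n$ and $\eta>0$, put
$$g^0(u)=\max_i\,(\langle u,X_i\rangle-g_i),\qquad g^\eta(u)=\eta\log\sum_ie^{(\langle u,X_i\rangle-g_i)/\eta}.$$

**Definition 2.3.** Let $\rho\in\{\mu_n,\mu\}$ and $\eta\ge0$. An *empirical potential* is $\hat\varphi=g^\eta$, where $g$ is a measurably chosen minimiser of $\bar g+\int g^\eta d\rho$. For $\eta=0$ it is called a *discrete* OT potential if $\rho=\mu_n$, and the *semi-discrete* potential if $\rho=\mu$. For $\eta>0$ it is an empirical EOT potential.

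Additive constants only translate a plot, so we choose them freely. In the semi-discrete case, each index attains the maximum on a set of $\mu$-mass $1/n$. In the discrete case, $g$ is a minimiser exactly when $\sigma(j)$ attains the maximum in $g^0(U_j)$ for every $j$. Such $g$ is not unique. A natural choice comes from marginal values, as in Leonard (1983).

**Lemma 2.4.** For a $(p+1)\times p$ matrix $(c_{ji})$, let $M_j$ be the maximal weight of a perfect matching after deletion of row $j$. If the edge $(k,i)$ belongs to a matching attaining some $M_l$, then $k$ maximises $j\mapsto c_{ji}+M_j$.

*Proof.* Let $j\ne k$. Superpose this matching and one attaining $M_j$, and replace the edge $(k,i)$ by $(j,i)$. Rows $k$ and $l$ now have degree one, and all other vertices have degree two. The multigraph thus splits into a matching omitting $k$ and a matching omitting $l$. Hence $M_l+M_j-c_{ki}+c_{ji}\le M_l+M_k$. □

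With $c_{ji}=\langle U_j,X_i\rangle$, $0\le j\le n$, the lemma shows that the numbers $f_j=-M_j$, $j\ge1$, are the values at $U_j$ of a discrete OT potential. We call it the *leave-one-out potential*.

Following the cavity idea of Mézard and Parisi (1986), let $\hat\varphi_{\rm cav}(u)$ be the optimal value of matching $u,U_0,U_3,\dots,U_n$ with $\mathcal X^n$. It equals $g^0(u)$, where $-g_i$ is the optimal value without $u$ and $X_i$. By Lemma 2.4 with the $X_i$ as rows, it is a discrete OT potential for these $n-1$ reference points completed by any further point. Also,
$$f_1-f_2=\hat\varphi_{\rm cav}(U_1)-\hat\varphi_{\rm cav}(U_2).\tag{2.2}$$

### 2.3 Entropy regularisation at the level of the sample

For $\varepsilon>0$, a unique coupling $\pi$ of $\gamma$ and $\nu$ maximises $\int\langle u,x\rangle d\pi-\varepsilon KL(\pi|\gamma\otimes\nu)$. It has the form (Nutz, 2022, Theorem 4.2)
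$$\pi=e^h\,\gamma\otimes\nu,\qquad h(u,x)=\frac{\langle u,x\rangle-\varphi(u)-\psi(x)}\varepsilon .$$
We choose the versions of $\varphi,\psi$ for which $\pi_u=e^{h(u,\cdot)}\nu$ and $\pi^x=e^{h(\cdot,x)}\gamma$ are probability measures for all $u,x$. They are log-Laplace transforms, hence smooth and convex. The mean of $\pi_u$ is $\nabla\varphi(u)$ and its covariance is $\varepsilon\nabla^2\varphi(u)$, and likewise for $\psi$.

As in Chewi and Pooladian (2023), the covariance bounds of Properties 2.2 give first the upper and then the lower bound in
$$\frac{I}{\kappa\varepsilon(1+\varepsilon^{-2})}\preceq\nabla^2\varphi,\ \nabla^2\psi\preceq\frac\kappa\varepsilon I.\tag{2.3}$$
Since $\int\nabla\varphi\,d\gamma=\int\nabla\psi\,d\nu=0$, it follows that
$$\|\nabla\varphi(z)\|+\|\nabla\psi(z)\|\le C(\|z\|+\sqrt d)/\varepsilon.\tag{2.4}$$

**Lemma 2.5.** There is a unique $\varepsilon=\varepsilon_n$ with $KL(\pi|\gamma\otimes\nu)=L$. It satisfies $\varepsilon\ge c$, $\varepsilon\asymp\sqrt{d/L}$, and
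$$\Big|\varepsilon^{-1}-\sqrt{2L/\operatorname{tr}\Sigma}\Big|\le C\varepsilon^{-2}.\tag{2.5}$$

*Proof.* Call the divergence $H(\varepsilon)$. Distinct $\varepsilon$ give distinct plans, so comparing objectives shows that $H$ is strictly decreasing. By compactness, lower semicontinuity and uniqueness, $\pi$ is weakly continuous in $\varepsilon$. Thus $\int\langle u,x\rangle d\pi$ is continuous. So is the optimal value, which is convex in $\varepsilon$, and hence so is $H$.

Let $(G,X)\sim\pi$. The Talagrand and log-Sobolev inequalities, applied to $\pi^x$, give
$$\mathbb E\|\nabla\psi(X)\|^2\le2H\le\varepsilon^{-2}\mathbb E\|X-\nabla\varphi(G)\|^2\le\varepsilon^{-2}\operatorname{tr}\Sigma.$$
Integration by parts gives $\varepsilon\nabla\psi(X)=X-\mathbb E[\nabla\varphi(G)|X]$, and Poincaré's inequality gives $\mathbb E\|\nabla\varphi(G)\|^2\le\kappa^2d/\varepsilon^2$. Therefore
$$\varepsilon^{-1}\sqrt{\operatorname{tr}\Sigma}-\kappa\varepsilon^{-2}\sqrt d\le\sqrt{2H}\le\varepsilon^{-1}\sqrt{\operatorname{tr}\Sigma}.\tag{2.6}$$
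Next, since $\mathbb E\|\nabla W(X)\|^2=\mathbb E\Delta W(X)\le\kappa d$,
$$\mathbb E\|G-\nabla\psi(X)\|^2=\varepsilon\,\mathbb E\Delta\psi(X)=\varepsilon\,\mathbb E\langle\nabla W(X),\nabla\psi(X)\rangle\le\varepsilon\sqrt\kappa\,d.$$
Gaussians maximise entropy for a given variance, so $H\ge\frac d2\log\frac1{\varepsilon\sqrt\kappa}$.

These bounds give existence, $\varepsilon_n\ge c$, (2.5), and $L\le Cd/\varepsilon_n^2$. The reverse inequality follows from (2.6) if $\varepsilon_n\ge2\kappa^{3/2}$, and from $L\ge H(2\kappa^{3/2})\ge cd$ otherwise. □

From now on $\varepsilon=\varepsilon_n$, and $\varphi,\psi,h,\pi$ refer to this value.

## 3 Empirical potentials in high dimension

Put $\xi=h-L+\frac12\log L$, and think of $(u,x)$ as an edge at level $r$ when $\xi(u,x)>r$. The expected degrees are
$$N_B(u,r)=n\,\nu\{x\in B:\xi(u,x)>r\},\qquad N=N_{\mathbb R^d},\qquad N'(x,r)=n\,\gamma\{u:\xi(u,x)>r\}.$$
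We show that degrees are of order one and that any two large sets are joined by an edge. Dual feasibility along these edges then pins down the potentials.

### 3.1 Degrees and connectivity

In this subsection, $L^{-2}\le\delta\le1/2$ and $s=\sqrt{\log(1/\delta)}$.

**Lemma 3.1.** The function $N(u,\cdot)$ is log-concave, and:

(i) $N(u,r)\le\sqrt L\,e^{-r}$ for all $u,r$, and $N(u,r)\le Ce^{-r}$ if $u\in\mathcal A_4$;

(ii) there is a set $\mathcal G_\delta\subset\mathcal A_2$, of mass at least $1-\delta/2$ under $\gamma$ and $\mu$, on which $N(u,r)\ge\delta^Ce^{-r}$ for all $|r|\le\sqrt L$.

The same holds for $N'$, with a set of $\nu$-mass at least $1-\delta/2$.

*Proof.* The two cases are symmetric, so we treat $N$. Write $h=h(u,\cdot)$, a concave function.

*Step 1: the variance of $h$.* For $\beta\in[\frac12,2]$, let $P_\beta\propto e^{\beta h}\nu$. Its potential $F=W-\beta h$ satisfies $\kappa^{-1}I\preceq\nabla^2F\preceq CI$. By (2.4) and $\int\nabla W d\nu=0$, we have $\|\nabla F(0)\|\le C(\sqrt d+\|u\|)$. The identity $\mathbb E_\beta\langle X,\nabla F(X)\rangle=d$ then gives $\mathbb E_\beta\|X\|^2\le C(d+\|u\|^2)$. As $\varepsilon\nabla h=u-\nabla\psi$,
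$$\operatorname{Var}_\beta h\le\kappa\,\mathbb E_\beta\|\nabla h\|^2\le CL(1+\|u\|^2/d).\tag{3.1}$$

Now let $u\in\mathcal A_4$. Then $\mathbb E_\beta\|u-\nabla\psi\|^2\ge cd$. For $\varepsilon$ above a large constant, this follows from (2.4). For smaller $\varepsilon$, it follows from $\|\nabla\psi(x)-\nabla\psi(x')\|\ge c\|x-x'\|$ and $\operatorname{Cov}P_\beta\succeq cI$.

With $\mathcal Lh=\Delta h-\langle\nabla F,\nabla h\rangle$, integration by parts gives
$$cL\le\mathbb E_\beta\|\nabla h\|^2=-\operatorname{Cov}_\beta(h,\mathcal Lh),\qquad\mathbb E_\beta(\mathcal Lh)^2=\mathbb E_\beta\big[\|\nabla^2h\|_F^2+\langle\nabla h,\nabla^2F\,\nabla h\rangle\big]\le CL.$$
By Cauchy–Schwarz and (3.1), $\operatorname{Var}_\beta h\asymp L$.

*Step 2: the tail of $h$.* By Prékopa's theorem, $T(t)=\nu(h>t)$ is log-concave. Define
$$e^{\ell(\beta)}=\int e^{\beta t}T(t)\,dt=\beta^{-1}\int e^{\beta h}d\nu,$$
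so that $\ell(1)=0$. The log-concave density $p_\beta(t)=e^{\beta t-\ell(\beta)}T(t)$ has mean $\ell'(\beta)$ and variance $\ell''(\beta)=\operatorname{Var}_\beta h+\beta^{-2}\asymp L$. Properties 2.2(ii) gives $T(t)\le Ce^{-t}/\sqrt L$. For any $u$, Markov's inequality gives $T(t)\le e^{-t}$. This proves (i).

If $|t-\ell'(1)|\le cL$, choose $\beta$ with $\ell'(\beta)=t$. Then $|\beta-1|\le C|t-\ell'(1)|/L$, $\ell(\beta)\ge(\beta-1)\ell'(1)$ and $p_\beta(t)\ge c/\sqrt L$. Hence
$$T(t)\ge cL^{-1/2}\exp\big(-t-C(t-\ell'(1))^2/L\big).\tag{3.2}$$

*Step 3: the centre.* We have $\ell'(1)=J(u)-1$, where $J(u)=\int h\,d\pi_u$. Moreover $\int J\,d\gamma=L$ and $\nabla J=\varepsilon^{-1}\operatorname{Cov}_{\pi_u}(h,X)$. By (3.1), $\|\nabla J(u)\|\le C\sqrt L(1+\|u\|/\sqrt d)$. By Poincaré's inequality, $\{u\in\mathcal A_2:|J-L|\le C\sqrt L\}$ has $\gamma$-mass at least $1/2$.

Let $\mathcal G_\delta$ be the part of $\mathcal A_2$ within distance $Cs$ of this set. It has the required mass by concentration, and $|J-L|\le Cs\sqrt L$ on it. Now (ii) follows from (3.2) with $t=L-\frac12\log L+r$. □

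To compare the neighbourhoods of nearby points we use (2.3). If $v=(1-\theta)u+\theta u_1$ with $0\le\theta\le1$, then
$$\xi(v,x)\le(1-\theta)\xi(u,x)+\theta\,\xi(u_1,x)+\kappa\|u-u_1\|^2/\varepsilon^2.\tag{3.3}$$

**Lemma 3.2.** If $\nu(B)\ge\delta$ and $0\le K\le\sqrt L$, then
$$\mu\{u\in\mathcal A_4:N_B(u,-K)\ge\delta^Ce^K\}\ge1-\delta.$$

*Proof.* Let $|r|\le\sqrt L$. By Lemma 3.1(ii),
$$\int N_B(v,r)\,d\gamma(v)=\int_BN'(x,r)\,d\nu(x)\ge\delta^Ce^{-r}.$$
By Lemma 3.1(i), the contribution of $\mathcal A_2^c$ to the left side is negligible, and elsewhere the integrand is at most $Ce^{-r}$. So, for some $C_1$, the set $D=\{v\in\mathcal A_2:N_B(v,r)\ge2\delta^{C_1}e^{-r}\}$ has $\gamma(D)\ge\delta^C$.

By concentration, every $u$ outside a set of $\mu$-mass $\delta$ lies within $Cs$ of some $v\in D$. Both $u$ and $u_1=2v-u$ then belong to $\mathcal A_4$. By Lemma 3.1(i), $N(u_1,r+C_2s^2)\le\delta^{C_1}e^{-r}$ for a large $C_2$.

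If $\xi(v,x)>r$ and $\xi(u_1,x)\le r+C_2s^2$, then (3.3) gives $\xi(u,x)>r-C_3s^2$. Hence $N_B(u,r-C_3s^2)\ge\delta^{C_1}e^{-r}$. Take $r=C_3s^2-K$. □

Given an edge set $E$, call a pair of probability measures $(P,Q)$ *$(\delta,\lambda)$-connected* if $n(P\otimes Q)(E\cap(A\times B))\ge\lambda$ whenever $P(A),Q(B)\ge\delta$. The next lemma holds for any $\delta,\lambda>0$.

**Lemma 3.3.** Let $(P,Q)$ be $(\delta,\lambda)$-connected, with $n(P\otimes Q)(E)\le M$. Let $P_n$ be the empirical measure of $n$ independent draws $V_j$ from $P$. With probability at least $1-2\sqrt M/(\lambda\delta)$, the pair $(P_n,Q)$ is $(5\delta,\delta\lambda/2)$-connected.

*Proof.* Put $F_B(u)=nQ\{x\in B:(u,x)\in E\}$ and $\chi(y)=(1-y/\lambda)^+$. Let $e_j$ be independent random signs. Symmetrisation and contraction (Ledoux and Talagrand, 1991) give
$$\mathbb E\sup_B\int\chi(F_B)\,d(P_n-P)\le\frac2{\lambda n}\mathbb E\sup_B\sum_je_jF_B(V_j)\le\frac2\lambda\,\mathbb E\int\Big|\sum_je_j1_E(V_j,x)\Big|dQ(x)\le\frac{2\sqrt M}\lambda.$$
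The supremum may be taken over a countable family dense in $Q$-measure. It is nonnegative, as $B=\emptyset$ is allowed. So it is at most $\delta$ with the stated probability.

If $Q(B)\ge\delta$, connectedness forces $P(F_B<\lambda)<\delta$. On the above event, $\int\chi(F_B)dP_n\le2\delta$, so $P_n(F_B\le\lambda/2)\le4\delta$. Hence $\int_AF_B\,dP_n\ge\delta\lambda/2$ whenever $P_n(A)\ge5\delta$. □

### 3.2 Size of the error

**Theorem 3.4.** Let $\hat\varphi=g^\eta$ be any empirical potential with $0\le\eta\le\varepsilon/2$, normalised by $\sum_ig_i=\sum_i\psi(X_i)$. Define
$$a(u)=\frac{\hat\varphi(u)-\varphi(u)}\varepsilon-L+\tfrac12\log L,\qquad b_i=\frac{g_i-\psi(X_i)}\varepsilon.$$
Then
$$\mathbb E\int|a|\,d\rho+\mathbb E\,\frac1n\sum_i|b_i|\le C.$$

*Proof.* Given the samples, draw independently $V\sim\rho$ and a uniform index $\iota$, and put $Z=a(V)+b_\iota$. Since $\bar b=0$, Jensen's inequality reduces the claim to $\mathbb E|Z|\le C$. We bound $\mathbb EZ$ and $\mathbb EZ^-$.

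*The mean.* Put $\tau=\eta/\varepsilon\le\frac12$. Compare $g$ with the competitor $(\psi(X_i))_i$. Since the soft maximum increases with $\tau$, we get $\mathbb EZ\le\mathbb ER$, where $R=\frac12\log\sum_ie^{2\xi(U_1,X_i)}$. Lemma 3.1(i) gives $\int N(u,r)d\mu\le Ce^{-r}$, so
$$\mathbb P(R>r)\le n\,\mathbb E\min\{1,e^{2(\xi(U_1,X_1)-r)}\}=\int_0^1\!\!\int N(u,r+\tfrac12\log y)\,d\mu(u)\,dy\le Ce^{-r}.$$
Thus $\mathbb EZ\le C$.

*The negative part.* Dual feasibility reads
$$a(u)+b_i\ge\xi(u,X_i)\quad\text{for all }u,i.\tag{3.4}$$
Let $L^{-2}\le\delta\le1/100$, $K=C_4\log(1/\delta)$ and $E=\{(u,x):u\in\mathcal A_4,\ \xi(u,x)>-K\}$. By Lemma 3.2, $(\mu,\nu)$ is $(2\delta,\delta^Ce^K)$-connected. By Lemma 3.1(i), $n(P\otimes\nu)(E)\le Ce^K$ for every probability measure $P$.

Apply Lemma 3.3 to the reference sample if $\rho=\mu_n$, and then, with the roles exchanged, to $\mathcal X^n$. For large $C_4$, with probability at least $1-\delta$, any two sets of $\rho$-mass and $\nu_n$-mass at least $50\delta$ are joined by an edge.

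On this event, let $a_0,b_0$ be the $50\delta$-quantiles of $a$ and $b$. An edge joins $\{a\le a_0\}$ to $\{b\le b_0\}$, so $a_0+b_0>-K$ by (3.4). Consequently
$$\mathbb P\big(Z\le-C_4\log(1/\delta)\big)\le101\,\delta.\tag{3.5}$$
This bounds $\mathbb E\min\{Z^-,2C_4\log L\}$ by a constant.

For the remaining tail, note that the $\pi$-mean of $(\varphi(u)+\psi(x))/\varepsilon$ is $\mathbb E\langle G,\nabla\varphi(G)\rangle/\varepsilon-L=O(L)$. By (2.4), this function is at most $CL(1+(\|u\|^2+\|x\|^2)/d)$ in absolute value. Also $\mathbb E\langle U_1,X_1\rangle^2/\varepsilon^2\le CL$. So (3.4) gives $\mathbb E(Z^-)^2\le\mathbb E\,\xi(U_1,X_1)^2\le CL^2$. Cauchy–Schwarz and (3.5) with $\delta=L^{-2}$ now give $\mathbb E[Z^-;Z^->2C_4\log L]\le C$. □

Let $\mathcal Y^n$ be a second, independent sample. We always assume that the potential of each sample is chosen without using the other sample. The *potential plot* is the set of points $(f_j^X,f_j^Y)=(\hat\varphi_X(U_j),\hat\varphi_Y(U_j))$, $1\le j\le n$. We measure spread by the seminorm
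$$\operatorname{dev}(v)=\mathbb E\min_t\frac1n\sum_j|v_j-t|.$$

**Proposition 3.5.** If both samples come from $\nu$, any discrete OT potentials satisfy $\operatorname{dev}(f^X-f^Y)\asymp\varepsilon$.

*Proof.* The upper bound follows from Theorem 3.4. For the lower bound, let $a_j$ and $\alpha_j$ be the values of $a(U_j)$ for $\mathcal X^n$ and $\mathcal Y^n$. Put $\mathcal J=\{j:\alpha_j\ge-K,\ U_j\in\mathcal A_4\}$. Let $j^*(x)$ maximise $\xi(U_j,x)-\alpha_j$ over $\mathcal J$, with $j^*=1$ if $\mathcal J$ is empty.

We first show that the two largest of these values differ by at most $\zeta$ with probability at most $C\zeta+1/n$, when $x\sim\nu$. With probability at least $1-1/n$, the $U_j$ are $c\sqrt d$-separated, by a union bound with $c=e^{-3\Lambda}$. Consider
$$\Phi(x)=\zeta\varepsilon\log\sum_{j\in\mathcal J}e^{(\langle U_j,x\rangle-f^Y_j)/(\zeta\varepsilon)},$$
with normalised weights $p_j(x)$. Then $\Delta\Phi=(2\zeta\varepsilon)^{-1}\sum_{j,k}p_jp_k\|U_j-U_k\|^2$, which is at least $cd/(\zeta\varepsilon)$ at such a near tie. On the other hand, the functions $\langle\nabla W,U_j\rangle$ are centred and $C\sqrt d$-Lipschitz, so
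$$\int\Delta\Phi\,d\nu=\int\langle\nabla W,\nabla\Phi\rangle d\nu\le\int\max_j\langle\nabla W,U_j\rangle d\nu\le C\sqrt{dL}.$$
The claim follows from $\varepsilon\asymp\sqrt{d/L}$.

Given the reference sample and $f^Y$, the indices $j^*(X_i)$ are i.i.d. They take at most $3n/4$ distinct values on average. So on average at least $n/4$ points $X_i$ are matched to some $U_j$ with $j\ne j^*(X_i)$.

Discard those with $j\notin\mathcal J$, with $\xi(U_j,X_i)-\alpha_j<-K$, or with a near tie. Since $\xi(U_j,X_i)=a_j+b_i$ on matched pairs, Theorem 3.4 lets us fix $K$ and $\zeta$ so that at least $n/8$ points remain on average. For each of them, (3.4) gives
$$(a-\alpha)_{j^*}-(a-\alpha)_j>\zeta,\qquad\text{and also}\quad\xi(U_{j^*},X_i)>-2K.$$

For any data-dependent $t$, one of $j,j^*$ thus lies in $\mathcal B=\{k:|a_k-\alpha_k-t|>\zeta/2\}$. The degrees at level $-2K$ of points $U_k\in\mathcal A_4$ are binomial with bounded mean. By Cauchy–Schwarz, $n/8\le C\sqrt{n\,\mathbb E|\mathcal B|}$. Hence $\mathbb E|\mathcal B|\ge cn$. □

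### 3.3 Law of the error

In this subsection $n\to\infty$ and $L=o(d)$, so that $\varepsilon\to\infty$. Put $\lambda_n=n(\gamma\otimes\nu)(\xi>0)$. By Lemma 3.1, $\lambda_n\asymp1$.

**Lemma 3.6.** For fixed $r$, uniformly over measurable $w:\mathbb R^d\to[0,1]$,
$$\int\Big|n\int_{\{\xi(\cdot,x)>r\}}w\,d\mu-\lambda_ne^{-r}\int w\,d\mu\Big|\,d\nu(x)\longrightarrow0.$$

*Proof.* Fix $\delta$. For $v\in\mathcal G_\delta$, the concave function $t\mapsto t+\log N(v,t)$ is bounded by $C\log(1/\delta)$ in absolute value on $[-\sqrt L,\sqrt L]$. Its slope therefore tends to zero on bounded intervals. So, uniformly on $\mathcal G_\delta$ and for bounded $t$,
$$N(v,t)=e^{-t}N(v,0)+o(1).\tag{3.6}$$
Integrating and letting $\delta\to0$ gives $n(\gamma\otimes\nu)(\xi>r)=\lambda_ne^{-r}+o(1)$, by Lemma 3.1(i).

Fix $R$ and $k\ge1$. Let $u,v\in\mathcal G_\delta$ with $\|u-v\|\le R$, and put $u_1=u+k(v-u)\in\mathcal A_4$. If $\xi(u,x)\le r$ and $\xi(v,x)>r+k^{-1/2}$, then (3.3) gives $\xi(u_1,x)>r+\sqrt k-o(1)$. By (3.6) and Lemma 3.1(i),
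$$n\,\nu\{x:\xi(u,x)\le r<\xi(v,x)\}\le Ce^{-r}\big(k^{-1/2}+e^{-\sqrt k}\big)+o(1).$$
As $k$ is arbitrary, $N_B(u,r)-N_B(v,r)\to0$ uniformly in $B$ and in such $u,v$.

Let $m_B$ be a $\gamma$-median of $N_B(\cdot,r)$. The parts of $\mathcal G_\delta$ where $N_B\le m_B$ and where $N_B\ge m_B$ both have $\gamma$-mass at least $1/4$. For $R=R(\delta)$, all but $2\delta$ of the mass of $\gamma$, and of $\mu$, lies in $\mathcal G_\delta$ and within $R$ of both parts. Letting $\delta\to0$ and using Lemma 3.1(i), we get $N_B(\cdot,r)-m_B\to0$ in $L^1(\gamma)$ and in $L^1(\mu)$, uniformly in $B$.

By the symmetric argument, $N'(\cdot,r)$ is asymptotically constant in $L^1(\nu)$. Hence
$$m_B=\int_BN'(x,r)\,d\nu(x)+o(1)=\lambda_ne^{-r}\nu(B)+o(1).$$
The integral over $B$ of the expression inside the absolute value is $\int w\,(N_B(\cdot,r)-\lambda_ne^{-r}\nu(B))\,d\mu$, which is thus uniformly $o(1)$. Take for $B$ the sets where that expression is positive and where it is negative. □

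Write $D_i(r)=n\,\mu\{\xi(\cdot,X_i)>r\}$. The case $w=1$ gives
$$\mathbb E\,(D_i(r)-Ce^{-r})^+\to0.\tag{3.7}$$

The dual weights depend on the whole sample. We therefore need a Poisson approximation that holds for all weights simultaneously.

**Lemma 3.7.** For fixed $K$ and any measurable functions $w=w_n$ with values in $[0,1]$, in probability,
$$\sup_{t\in[-K,\infty]^n}\Big|\int w\prod_i1\{\xi(\cdot,X_i)\le t_i\}\,d\mu-\exp\Big(-\frac{\lambda_n}n\sum_ie^{-t_i}\Big)\int w\,d\mu\Big|\longrightarrow0.$$

*Proof.* Both terms are monotone in each $t_i$. Rounding all $t_i$ up or down to a suitable finite grid $\mathcal T\subset[-K,\infty]$ changes the second term arbitrarily little. So it suffices to treat $t\in\mathcal T^n$.

Fix such a $t$, and let $y_k=\int w\prod_{i\le k}1\{\xi(\cdot,X_i)\le t_i\}d\mu$. Define $e_k$ by
$$y_k=(1-\lambda_ne^{-t_k}/n)\,y_{k-1}+e_k/n.$$
By Lemma 3.6, $\mathbb E[\,|e_k|\mid X_1,\dots,X_{k-1}]\le\omega_n$, where $\omega_n\to0$ does not depend on $k$ or $t$. For $\theta>0$, the probability that more than $\theta n$ of the $|e_k|$ exceed $\theta$ is therefore at most $2^n(\omega_n/\theta)^{\theta n}$. This still tends to zero after a union bound over the $|\mathcal T|^n$ choices of $t$.

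Moreover $|e_k|\le Ce^K+(D_k(-K)-Ce^K)^+$, and this bound does not involve $t$. By (3.7), $\max_t\frac1n\sum_k|e_k|\to0$ in probability. Iterating the recursion proves the lemma. □

**Theorem 3.8.** Let $\hat\varphi$ be the semi-discrete potential or $\hat\varphi_{\rm cav}$. Let $c_n$ be the $1/e$-quantile of $\hat\varphi-\varphi$ under $\mu$, and put $\Gamma_n=(\hat\varphi-\varphi-c_n)/\varepsilon$. Let $w_n$ be functions with values in $[0,1]$, possibly random but independent of $\mathcal X^n$. Then, for every $r$,
$$\int w_n\,1\{\Gamma_n\le r\}\,d\mu-\exp(-e^{-r})\int w_n\,d\mu\longrightarrow0\quad\text{in probability}.$$

*Proof.* Use the notation of Theorem 3.4, so that $a(u)=\max_i(\xi(u,X_i)-b_i)$. Let $U\sim\mu$ be a fresh point and $\iota$ the maximising index at $U$. We claim that
$$\mathbb E|\xi(U,X_\iota)|\le C.$$
In the semi-discrete case, $\xi(U,X_\iota)=a(U)+b_\iota$ and $\iota$ is uniform given $\mathcal X^n$, so Theorem 3.4 applies. In the cavity case, $(U,X_\iota)$ is a pair of the optimal matching between two samples of size $n$. By exchangeability, the expectation equals $\mathbb E\frac1n\sum_j|\xi(U_j,X_{\sigma(j)})|$, which Theorem 3.4 also bounds.

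The expected proportion of indices with $b_i<-K$ is at most $C/K$. So, for fixed $y>0$, (3.7) gives
$$\mathbb P(b_\iota<-K)\le\frac Cy+\mathbb E\,\frac1n\sum_{i:\,b_i<-K}D_i(-y)\le\frac Cy+\frac{Ce^y}K+o(1).$$
Let $b_i^K=\max\{b_i,-K\}$ and $a^K=\max_i(\xi(\cdot,X_i)-b_i^K)$. Taking $y=\frac12\log K$, we obtain
$$\lim_{K\to\infty}\limsup_n\mathbb E\,\mu(a\ne a^K)=0.\tag{3.8}$$

Put $m_K=\log(\frac{\lambda_n}n\sum_ie^{-b_i^K})$. By Jensen's inequality and Theorem 3.4, it is bounded below in probability. Conditionally on $w_n$, we may thus apply Lemma 3.7 with $t_i=b_i^K+m_K+r$. This gives the conclusion for $a^K-m_K$ in place of $\Gamma_n$.

By (3.8) and the case $w_n=1$, the $1/e$-quantile of $a$ minus $m_K$ tends to zero in probability as $n\to\infty$ and then $K\to\infty$. A second use of (3.8) finishes the proof. □

## 4 Limits of potential and Q-Q plots

We first identify the deterministic part. Put
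$$\Sigma^0=\Sigma-\frac{\operatorname{tr}\Sigma}dI,\qquad S=\frac{\Sigma^0}{\sqrt{\operatorname{tr}\Sigma}}.$$
Then $\|S\|_F\le C$ and $\|S\|_{op}\le C/\sqrt d$.

**Proposition 4.1.** For some $t\in\mathbb R$,
$$\int\big|\varphi(u)-\sqrt{L/2}\,\langle u,Su\rangle-t\big|\,d\mu(u)\le CL/\sqrt d.$$

*Proof.* The tensor $\varepsilon^2\nabla^3\varphi(u)$ is the third moment of $V=X-\nabla\varphi(u)$ under $\pi_u$. We bound it as in Eldan (2013). For a unit vector $e$ and a symmetric matrix $B$, Poincaré's inequality gives
$$\mathbb E[\langle e,V\rangle\langle V,BV\rangle]\le\sqrt{\kappa\operatorname{Var}\langle V,BV\rangle}\le C\|B\|_F.$$
Hence $\|\nabla^3\varphi\|_F^2\le Cd/\varepsilon^4$.

Let $A=\int\nabla^2\varphi\,d\gamma$ and $R(u)=\varphi(u)-\frac12\langle u,Au\rangle$. Both $\nabla R$ and $\nabla^2R$ are centred under $\gamma$. Three applications of Poincaré's inequality give
$$\operatorname{Var}_\gamma R\le\int\|\nabla R\|^2d\gamma\le Cd/\varepsilon^4.$$
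By (2.1), (2.3) and Taylor's formula, $\mathbb E|R(U)-R(G)|\le C(\sqrt d/\varepsilon^2+1/\varepsilon)\le CL/\sqrt d$.

The law of total covariance gives $\Sigma=\varepsilon A+\operatorname{Cov}\nabla\varphi(G)$, and the last matrix has operator norm at most $\kappa^2/\varepsilon^2$. With (2.5),
$$A=\sqrt{2L}\,S+\alpha I+B,\qquad|\alpha|\le C/\varepsilon,\quad\|B\|_{op}\le C/\varepsilon^2.$$
The fourth moments of $\mu$ are $\frac{d+2}{d+4}$ times those of $\gamma$, and its covariance is $I$. Hence $\operatorname{Var}\|U\|^2\le4$ and $\operatorname{Var}\langle U,BU\rangle\le2\|B\|_F^2$. The last two terms of $A$ thus contribute $O(L/\sqrt d)$. □

Together with Theorem 3.8 and (2.5), this proves (1.1). Now let the samples come from centred $\nu_X,\nu_Y\in\mathcal C_d(\kappa)$, with matrices $S_X,S_Y$. Define the relative width of the plot about the diagonal by
$$\mathcal W_n=\frac{\operatorname{dev}(f^X-f^Y)}{\operatorname{dev}(f^X)+\operatorname{dev}(f^Y)}.$$

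**Theorem 4.2.** Let $n\to\infty$ and $\log n=o(d)$. In (i)–(iii), assume anisotropy: $\liminf\|S_X\|_F>0$.

(i) *Threshold.* If $\nu_X=\nu_Y$, then for any discrete OT potentials, with constants depending also on this limit inferior,
$$\mathcal W_n\asymp\min\{1,\sqrt d/\log n\}.$$

(ii) *Limit law.* Suppose that $\nu_X=\nu_Y$ and
$$\sqrt2\,\log n\,\frac{\|\Sigma^0\|_F}{\operatorname{tr}\Sigma}\longrightarrow\theta\in[0,\infty).$$
After translation and division by $\sqrt{\operatorname{tr}\Sigma/(2\log n)}$, the empirical distribution of the semi-discrete plot converges weakly, in probability, to the law of
$$(\theta Z+\Gamma,\ \theta Z+\Gamma').\tag{4.1}$$
Here $Z$ is standard normal, $\Gamma,\Gamma'$ are standard Gumbel, and the three are independent. For the leave-one-out plot, the rescaled difference of two points converges in law to the difference of two independent copies of (4.1).

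(iii) *Above the threshold.* If $\log n/\sqrt d\to\infty$, then for any potentials covered by Theorem 3.4,
$$\mathcal W_n\to0\quad\text{if and only if}\quad\|S_X-S_Y\|_F\to0.$$

(iv) *Isotropic distributions.* If both covariances equal $I$ and $\log n=o(d^{2/3})$, the conclusions of (ii) hold with $\theta=0$, whether or not $\nu_X=\nu_Y$.

*Proof.* Let $B$ be symmetric and traceless, with $\|B\|_{op}=o(\|B\|_F)$. In the coupling (2.1), $\langle U,BU\rangle=(1+o_P(1))\langle G,BG\rangle$. Diagonalising $B$ and applying Lindeberg's theorem gives
$$\langle U,BU\rangle/(\sqrt2\|B\|_F)\Rightarrow Z.\tag{4.2}$$
The second moments are bounded, so the vector $q^B=(\langle U_j,BU_j\rangle)_j$ has $\operatorname{dev}(q^B)\asymp\|B\|_F$. The upper bound holds for every $B$. By Theorem 3.4 and Proposition 4.1,
$$\operatorname{dev}\big(f^X-\sqrt{L/2}\,q^{S_X}\big)\le C\big(\sqrt{d/L}+L/\sqrt d\big),\tag{4.3}$$
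and likewise for $Y$. Note that $L/\sqrt d=o(\sqrt L)$.

(i) The numerator of $\mathcal W_n$ has order $\varepsilon$, by Proposition 3.5. The denominator is at least the numerator, and by (4.3) it lies between $c\sqrt L-C\varepsilon$ and $C(\sqrt L+\varepsilon)$. So it has order $\sqrt L+\varepsilon$.

(iii) The right side of (4.3) is now $o(\sqrt L)$. Thus the denominator has order $\sqrt L$, and the numerator is $\sqrt{L/2}\operatorname{dev}(q^{S_X-S_Y})+o(\sqrt L)$. This proves sufficiency. For necessity, apply (4.2) along any subsequence on which $\|S_X-S_Y\|_F$ stays away from zero.

(ii) and (iv) In both cases $L/\sqrt d=o(\varepsilon)$. By Proposition 4.1, (2.5) and (4.2), the function $(\varphi-t)/\varepsilon$ converges in law to $\theta Z$ under $\mu$. Apply Theorem 3.8 to $\mathcal X^n$ with
$$w_n=1\{(\varphi-t)/\varepsilon\le z\}\,1\{\Gamma_n^Y\le r'\},$$
which is independent of $\mathcal X^n$. Then apply it to $\mathcal Y^n$ with the first factor alone. This shows that the joint law of $((\varphi-t)/\varepsilon,\Gamma_n^X,\Gamma_n^Y)$ under $\mu$ converges, in probability, to that of $(\theta Z,\Gamma,\Gamma')$.

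The points $U_j$ are independent of the semi-discrete potentials, so the law of large numbers gives the first claim. The points $U_1,U_2$ are independent of both cavity potentials, so (2.2) gives the second. □

The Q-Q plot can be described on the whole range $\log n\le\Lambda d$.

**Theorem 4.3.** On an extension of the probability space, there are $\tilde X_j$ such that the pairs $(U_j,\tilde X_j)$ are i.i.d. with law $\mu(du)\pi_u(dx)$ and
$$\mathbb E\,\frac1n\sum_j\|X_{\sigma(j)}-\tilde X_j\|^2\le\kappa\log\log n+C.$$

*Proof.* With respect to $(\mu\otimes\nu)^{\otimes n}$, the law of $(U_j,X_{\sigma(j)})_j$ has density $n!$ on the event that the identity matching is optimal, and zero elsewhere. Its divergence from $(\mu(du)\pi_u(dx))^{\otimes n}$ is therefore
$$\log n!-\sum_j\mathbb E\,h(U_j,X_{\sigma(j)})\le\frac n2\log L-\sum_j\mathbb E\,\xi(U_j,X_{\sigma(j)})\le n\big(\tfrac12\log L+C\big),$$
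by Theorem 3.4. Both laws give the $U_j$ the same distribution. Conditionally on the $U_j$, apply Talagrand's inequality to $\bigotimes_j\pi_{U_j}$, whose potential has Hessian at least $\kappa^{-1}I$. □

## 5 Examples

### 5.1 Example: Two standard Gaussian samples

For $\nu=\gamma$, we have $\pi_u=N(\varrho u,(1-\varrho^2)I)$ with $\varepsilon=(1-\varrho^2)/\varrho$. The divergence is $-\frac d2\log(1-\varrho^2)$, so $\varrho^2=1-n^{-2/d}$. Apply Theorem 4.3 to each sample, independently given the $U_j$. Up to a mean squared error $O(\log\log n/d)$, averaged over panels, the Q-Q panels are clouds with correlation $1-n^{-2/d}$. They do not concentrate on the diagonal anywhere in the range $\log n=O(d)$.

### 5.2 Example: Equal covariances, different distributions

Let $\Sigma$ be diagonal, with half of its entries $1/2$ and half $3/2$. The parameter in (4.1) is then the limit of $\log n/\sqrt{2d}$, and the limit law has correlation $\theta^2/(\theta^2+\pi^2/6)$.

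Now compare $N(0,\Sigma)$ with the law of $\Sigma^{1/2}V$, where $V$ has i.i.d. coordinates from a fixed standardised non-Gaussian member of $\mathcal C_1(\kappa)$. Their total variation distance tends to one. Yet, by Theorem 4.2(iii), their potential plot concentrates on the diagonal whenever $\sqrt d\ll\log n\ll d$.

### 5.3 Key takeaways

(i) For centred data with $\log n\lesssim\sqrt d$, a diffuse potential plot is expected even when the distributions agree.

(ii) For $\sqrt d\ll\log n\ll d$, a diagonal plot is evidence about second moments only.

(iii) When the covariance is the identity, the leading signal vanishes.

(iv) Lowering the regularisation below $\varepsilon_n/2$ changes the empirical potential only at the order of the OT sampling noise.

## 6 Conclusion

With at most exponentially many observations, an empirical OT potential estimates the EOT potential whose plan carries $\log n$ nats. Its error has the order of the corresponding regularisation parameter. For subexponential samples, the semi-discrete error is asymptotically Gumbel. The potential plot can thus become informative long before the Q-Q plot does, but it then compares covariances rather than distributions.

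Three limitations remain. The class $\mathcal C_d(\kappa)$ allows dependent coordinates but excludes heavy tails. For $\log n\asymp d$, we have the order of the error but not its law. Finally, discrete potentials are not unique: our bounds cover all of them, while our exact discrete limit concerns differences of leave-one-out values.
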